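# The Distribution of Proportionally Fair Solutions for Gaussian Linear Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional fairness (PF) selects a compromise between several objectives. Over a finite feasible set, this compromise may be available only as a lottery. We ask how it is distributed when the objectives are random, and how the priorities and correlations of the objectives affect this distribution.

We consider an arbitrary finite feasible set and $d$ linear objectives with centered Gaussian coefficients, independent across items and with covariance $\Sigma$ across objectives. Independent fair coins decide whether each objective is maximized or minimized; they are superfluous for independent objectives. We determine the law of the PF point exactly. It does not depend on the priorities, and it is the same for all nonsingular $\Sigma$. In general, it depends on $\Sigma$ only through $d$ and the characteristic polynomial of a hyperplane arrangement. If $\Sigma$ is nonsingular and the convex hull of the feasible set has dimension at least $d$ and contains the origin in its relative interior, then the number of solutions in a smallest PF lottery is distributed as $1+\mathrm{Bin}(d-1,1/2)$. The proof extends the Pillai–Meng theorem on Cauchy ratios from a point to affine subspaces.

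Finally, for the profit–reliability spanning tree problem on $G(n,p)$, with fixed $p$ and positive continuous uniform weights, we show that a PF solution fails to exist with probability asymptotic to an explicit constant times $n^{-1/2}$.

**Keywords:** Proportional Fairness · Nash Bargaining Solution · Random Combinatorial Optimization · Hyperplane Arrangement · Bi-Objective Spanning Tree Problem

## 1 Introduction

A solution is proportionally fair if no alternative improves the objectives in total, each change being counted as a percentage. The criterion is used in rate control [2], resource allocation [3] and voting [4]. On a convex set it selects the Nash bargaining solution [5]. On a finite set, the selected point may be a proper mixture of feasible solutions, and then no single solution is fair.

Nguyen, Baiou, Nguyen and Vo [1] studied this situation for two positive objectives. They showed that a PF solution maximizes a weighted sum whose coefficient is determined by the solution itself, and they gave a binary search for that coefficient. On random spanning tree instances, they found a PF solution in about 85% of the cases. They suggested that existence depends on the weights and the structure of the graph more than on its size.

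Their characterization raises a finer question than existence. *How is the optimum of this self-referential weighted sum distributed, compared with the optimum of an ordinary random linear objective?* One expects the answer to depend on the priorities of the objectives and on how strongly they are correlated. We answer the question for centered Gaussian linear objectives with random orientations. Here the objectives are gains over a reference point, so, unlike in [1], they may be negative at solutions other than the fair one.

The closest earlier result comes from statistics. Pillai and Meng [6] proved the following conjecture of Drton and Xiao [7]: if $X,Y$ are independent $N(0,\Sigma)$ vectors and $\Sigma$ has positive diagonal, then every convex combination of the ratios $X_i/Y_i$ is standard Cauchy. Liu [8] recently gave a geometric form of this theorem, with converses and extensions to infinite arrangements. These results describe the gradient of the logarithm of a Nash product at one prescribed point. A PF lottery is a critical point on a face, and its position depends on the objectives, so they do not cover it. Other exact laws of a similar flavor are Wendel's formula [9] and the identities that express characteristic polynomials through projections onto chambers [10], [11]. The random allocations of [12] concern proportional shares, a different notion with the same name.

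We first prove that the critical points of a random Nash product on an affine subspace, together with their gradients, follow a universal law (Proposition 1). Dimension zero is the Pillai–Meng theorem. We then deduce our main result (Theorem 1). For nonsingular $\Sigma$, it says that the PF point of our model can be simulated as follows, whatever the priorities and correlations:

> Draw $k\sim\mathrm{Bin}(d-1,1/2)$. Intersect the convex hull of the feasible set with $k$ uniformly random hyperplanes through the origin. Maximize one Gaussian linear function over the intersection, and return the maximizer if its value is positive.

Section 2 defines the model and characterizes the PF point. Section 3 determines its law. Section 4 treats a continuous version of the spanning tree experiment of [1] by a separate argument, and Section 5 concludes.

## 2 Characterization of the PF point

Let $\mathcal X\subset\mathbb R^m$ be finite and nonempty, and let $K=\operatorname{conv}\mathcal X$. Let $P_1,\dots,P_d$ be linear objectives with *priorities* $\beta_i>0$, where $\sum_i\beta_i=1$. A point $x^*\in K$ is a *PF point* if all $P_i(x^*)>0$ and

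$$\sum_{i=1}^d\beta_i\frac{P_i(x)}{P_i(x^*)}\le1,\qquad\forall x\in\mathcal X.\tag{1}$$

It is a *PF solution* if $x^*\in\mathcal X$. For $d=2$ and equal priorities, (1) is the condition used in [1]. The *support size* of $x^*$ is the least number of points of $\mathcal X$ whose convex hull contains $x^*$.

Let $\Sigma$ be a positive semidefinite $d\times d$ matrix of rank $r$ with positive diagonal. Choose $a_1,\dots,a_d\in\mathbb R^r$ with Gram matrix $\Sigma$. Our model is

$$P_i(x)=\varepsilon_i\langle a_i,Gx\rangle,\tag{2}$$

where $G$ is a standard Gaussian $r\times m$ matrix (independent $N(0,1)$ entries), and the $\varepsilon_i$ are fair signs, independent of each other and of $G$. Before the signs are applied, the $m$ items thus carry independent $N(0,\Sigma)$ coefficient vectors. For diagonal $\Sigma$, the signs do not change the distribution.

The components of the complement of the hyperplanes $a_i^\perp$ are called *chambers*. On this complement, put

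$$\Phi(y)=\sum_i\beta_i\log|\langle a_i,y\rangle|,\qquad g=\nabla\Phi=\sum_i\frac{\beta_ia_i}{\langle a_i,y\rangle},\qquad D=-\nabla^2\Phi=\sum_i\frac{\beta_ia_ia_i^{\top}}{\langle a_i,y\rangle^2}.$$

The matrix $D$ is positive definite, and

$$\langle g,y\rangle=1,\qquad Dy=g.\tag{3}$$

Let $\xi(x)=G^\top g(Gx)$ be the gradient of $\Phi\circ G$, and let $K^\circ=\{\xi:\langle\xi,x\rangle\le1\ \forall x\in K\}$. Then $x\in K$ is a PF point if and only if

$$\varepsilon_i\langle a_i,Gx\rangle>0\ \text{ for all } i,\qquad\text{and}\qquad\xi(x)\in K^\circ.\tag{4}$$

We will compare the PF point with the optimizers of the linear programs

$$\mathcal L_k:\qquad\max\{\langle\gamma_0,x\rangle:\ x\in K,\ \langle\gamma_1,x\rangle=\dots=\langle\gamma_k,x\rangle=0\},$$

where $\gamma_0,\dots,\gamma_k$ are the rows of a standard Gaussian $(k+1)\times m$ matrix $\Gamma$. Call a nonempty face $F$ of $K$, possibly $K$ itself, *admissible* if $0\notin\operatorname{aff}F$.

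**Lemma 1.** *The following hold almost surely.*

1. *There is at most one PF point. It lies in the relative interior of an admissible face $F$ of dimension at most $r-1$, and it is a critical point of $\Phi\circ G$ on $\operatorname{aff}F$.*
2. *If $\mathcal L_k$ is feasible with positive value, its optimizer is unique and lies in the relative interior of an admissible face $F$ of dimension $k$. Moreover, some $h=(h_0,\dots,h_k)$ with $h_0>0$ satisfies $\Gamma^\top h\in K^\circ$ and $\langle\Gamma^\top h,\cdot\rangle=1$ on $F$.*

*Proof.* See Appendix. □

For a Borel set $E$, let $\mu_k(E)$ be the probability that $\mathcal L_k$ is feasible, has positive value, and has its optimizer in $E$. The measure $\mu_k$ depends only on $K$ and $k$.

For $0\le k<r$, let $b_k$ be the number of bounded regions that the hyperplanes $a_i^\perp$ cut out on a generic $k$-dimensional affine subspace of $\mathbb R^r$. In particular, $b_0=1$. By Zaslavsky's theorem [13], the characteristic polynomial $\chi$ of the arrangement satisfies

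$$\frac{\chi(t)}{t-1}=\sum_{k=0}^{r-1}(-1)^kb_k\,t^{r-1-k}.$$

If $\Sigma$ is nonsingular, then $\chi(t)=(t-1)^d$ and $b_k=\binom{d-1}{k}$.

## 3 Determining the law of the PF point

### 3.1 Proof construction

By (4), we need the joint law of a critical point on a face and its gradient. The Kac–Rice formula will express this law through two families of Gaussian integrals. In this section we evaluate these integrals by the substitution $z=y-tg(y)$.

Fix $t>0$ and a chamber $C$. For each $z\in\mathbb R^r$, the function $\frac12|y-z|^2-t\Phi(y)$ is strictly convex on $C$, and it tends to infinity at the boundary and at infinity. Hence $y\mapsto y-tg(y)$ is a diffeomorphism from $C$ onto $\mathbb R^r$. Its inverse $y_C(z)$ has Jacobian matrix

$$R_C(z)=\big(I+tD(y_C(z))\big)^{-1}.$$

**Lemma 2.** *For any sets $J,J'$ of rows and columns with $|J|=|J'|$, the sum $\sum_C\det R_C(z)_{J,J'}$ depends on neither $z$ nor $t$.*

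The case of the full determinant is the multidimensional Boole identity of Aomoto and Forrester [14]. We obtain all minors by the classical argument for traces of holomorphic forms (see [15]).

*Proof.* Scaling $y$ and $z$ by $\sqrt t$ reduces the claim to $t=1$. Extend $\Theta(y)=y-g(y)$ to the complement of the hyperplanes in $\mathbb C^r$, keeping $\langle\cdot,\cdot\rangle$ bilinear. Pairing the equation $\Theta(y)=z$ with $\bar y$ gives

$$|y|^2\le|z||y|+1.\tag{5}$$

If $z$ is real, taking imaginary parts gives

$$\operatorname{Im}y+\sum_i\beta_i\frac{\langle a_i,\operatorname{Im}y\rangle}{|\langle a_i,y\rangle|^2}\,a_i=0.$$

Pairing this with $\operatorname{Im}y$ shows that $y$ is real. So the complex preimages of a real $z$ are exactly the points $y_C(z)$.

The Jacobian determinant of the rational map $\Theta$ is not identically zero. Thus $\Theta$ is a finite unramified covering over the complement of an algebraic hypersurface $Z$. Let $f(z)$ be the sum of the chosen Jacobian minor over all local inverses of $\Theta$. As the trace of a rational function, $f$ is rational, and it is holomorphic off $Z$.

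Near a smooth point of $Z$, choose coordinates $\zeta$ with $Z=\{\zeta_1=0\}$. For some $p\ge1$, every branch of $\Theta^{-1}$ is a single-valued function of $(\zeta_1^{1/p},\zeta_2,\dots,\zeta_r)$. It is bounded by (5), so it extends holomorphically in these variables. Hence $\partial y/\partial\zeta_1=O(|\zeta_1|^{1/p-1})$, and the other partial derivatives are bounded. A minor uses the column $\partial y/\partial\zeta_1$ at most once, so $f=o(1/|\zeta_1|)$.

Therefore $f$ has no pole along any component of $Z$, and it is a polynomial. It is bounded on $\mathbb R^r$ because $\|R_C\|\le1$. So it is constant. □

Put $S=|g|^2$ and $N=D-gg^\top$, and let $N'$ be the compression of $N$ to $g^\perp$. The matrix $N$ is the covariance matrix of the vectors $a_i/\langle a_i,y\rangle$ under the weights $\beta_i$, so it is positive semidefinite. By (3), $Ny=0$. The matrix $N'$ is also the compression of $D$, so it is positive definite. Write $\operatorname{tr}_k$ for the sum of the principal $k\times k$ minors, with $\operatorname{tr}_0=1$.

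**Lemma 3.** *Evaluate $S,N,N'$ at a standard Gaussian vector $Y\in\mathbb R^r$. There are constants $c_0,\dots,c_{r-1}>0$ such that, for all $t>0$,*

$$\mathbb E\big[\operatorname{tr}_k(N)\,e^{-t^2S/2}\big]=c_kt^{-k}e^{-t},\qquad\mathbb E\big[S\operatorname{tr}_k(N')\,e^{-t^2S/2}\big]=c_kt^{-k-1}e^{-t}.$$

*Proof.* For $z=y-tg$, (3) gives $|z|^2=|y|^2-2t+t^2S$. Let $\varphi$ be the standard Gaussian density. Changing variables in each chamber, we obtain

$$\mathcal E[f]:=e^t\,\mathbb E\big[f(Y)e^{-t^2S/2}\big]=\int_{\mathbb R^r}\sum_Cf(y_C(z))\det R_C(z)\,\varphi(z)\,dz.\tag{6}$$

Let $s\ge0$, $u=s/t$ and $\Delta=\det(I+sD)$. For any constant matrix $M$,

$$\det(M+sD)\det R_C=\det\big(uI+(M-uI)R_C\big).$$

The right side is a linear combination of minors of $R_C$. By Lemma 2, its sum over $C$ is a polynomial in $(M,u)$ that is independent of $z$ and $t$. Let $\pi(u)$ be its value at $M=I$. Differentiating in $M$ shows that $\sum_C\operatorname{adj}(I+sD)\det R_C$ is also independent of $z$. Since $\operatorname{tr}\operatorname{adj}(I+sD)=r\Delta-s\,\partial_s\Delta$, formula (6) yields

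$$\mathcal E[\Delta]=\pi,\qquad\mathcal E[\Delta|z|^2]=r\pi,\qquad\mathcal E\big[\Delta\,z^\top(I+sD)^{-1}z\big]=r\pi-u\pi'.\tag{7}$$

Differentiating the identity $\mathbb E[\Delta e^{-t^2S/2}]=e^{-t}\pi(s/t)$ in $t$, with $s$ fixed, gives

$$t^2\mathcal E[\Delta S]=t\pi+u\pi'.\tag{8}$$

By (3), $z=(I+sD)y-(s+t)g$. Consequently,

$$z^\top(I+sD)^{-1}z=|z|^2-t^2S-s+(s+t)^2g^\top(I+sD)^{-1}g.$$

Put $q=\Delta\,g^\top(I+sD)^{-1}g$. Multiply the last identity by $\Delta$ and apply (7) and (8). This gives

$$r\pi-u\pi'=r\pi-t\pi-u\pi'-s\pi+(s+t)^2\mathcal E[q],$$

so $\mathcal E[q]=\pi/(s+t)$.

The cofactor formula gives $q=S\det(I+sN')$, and the matrix determinant lemma gives $\det(I+sN)=\Delta-sq$. Hence

$$t\,\mathcal E\big[S\det(I+sN')\big]=\frac{\pi(u)}{1+u}=\mathcal E\big[\det(I+sN)\big].$$

The left side is a polynomial in $s$ of degree $r-1$ with positive coefficients. Write $\pi(u)/(1+u)=\sum_kc_ku^k$ and compare the coefficients of $s^k$. □

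### 3.2 Statement of the law and proofs

Let $\mathcal A\subset\mathbb R^m$ be a $k$-dimensional affine subspace that avoids the origin, and let $\Gamma$ be as in $\mathcal L_k$. Almost surely, there is a unique point $x^\Gamma\in\mathcal A$ orthogonal to $\gamma_1,\dots,\gamma_k$. There is also a unique $h\in\mathbb R^{k+1}$ such that $\xi^\Gamma=\Gamma^\top h$ satisfies $\langle\xi^\Gamma,\cdot\rangle=1$ on $\mathcal A$. The point $x^\Gamma$ is the intersection of $\mathcal A$ with a uniformly random line through the origin in $\operatorname{span}\mathcal A$, so it has a multivariate Cauchy law.

**Proposition 1.** *Let $0\le k<r$, and let $\operatorname{Crit}$ be the set of critical points of $\Phi\circ G$ on $\mathcal A$. For every Borel function $f\ge0$,*

$$\mathbb E\sum_{x\in\operatorname{Crit}}f(x,\xi(x))=b_k\,\mathbb E f(x^\Gamma,\xi^\Gamma).\tag{9}$$

For $\mathcal A=\{(1,0)\}\subset\mathbb R^2$, the second coordinate of $\xi$ is a convex combination of Gaussian ratios, and (9) is the theorem of [6].

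*Proof.* Let $\Lambda$ be the measure defined by the left side of (9).

*Step 1: the total mass of $\Lambda$ is $b_k$.* This is Varchenko's count [16]. Almost surely, $G$ maps $\mathcal A$ bijectively onto a generic affine subspace. By strict concavity, $\Phi$ has exactly one critical point in each bounded region of that subspace. It has none in an unbounded region, because its derivative along a recession direction is positive.

*Step 2: $\Lambda/c_k$ depends only on $\mathcal A$.* After rescaling, write $\mathcal A=x_0+V$, where $|x_0|=1$ and $x_0\perp V$. Identify $V$ with $\mathbb R^k$, and put $L=\operatorname{span}\mathcal A$ and $H=G|_V$. The point $x=x_0+v$ is critical exactly when $H^\top g(y)=0$, where $y=Gx$. In that case

$$\xi(x)=x_0+(G|_{L^\perp})^\top g(y).$$

Given $G|_L$, the last term is a centered Gaussian vector in $L^\perp$ with covariance $|g(y)|^2I$. It therefore suffices to study the pairs $(v,|g(y)|)$. For $k=0$, the claim follows from Lemma 3 and the uniqueness of Laplace transforms.

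Let $k\ge1$. The derivative of $v\mapsto H^\top g(y)$ is $-H^\top D(y)H$, which is almost surely nonsingular. For $\psi\ge0$, the Kac–Rice formula gives

$$\mathbb E\sum_{\operatorname{Crit}}\psi(v,|g(y)|)=\int_{\mathbb R^k}\mathbb E\Big[\psi(v,|g(y)|)\det\big(H^\top D(y)H\big)\,\delta\big(H^\top g(y)\big)\Big]dv,\tag{10}$$

where $\delta$ denotes coarea integration over the zero set. For each $v$, the map $G\mapsto H^\top g(y)$ is a submersion on its domain, as (11) below shows. Thus (10) is the coarea formula for the two projections of the manifold $\{(G,v):H^\top g(y)=0\}$, and it needs no integrability assumption.

Fix $v$ and put $M=(I+vv^\top)^{-1/2}$. Then $Mv=v/|x|$ and $\det M=1/|x|$. Gaussian regression gives

$$y=|x|\,Y,\qquad H=(Yv^\top+W)M,$$

where $Y\in\mathbb R^r$ and $W\in\mathbb R^{r\times k}$ are independent and standard Gaussian. By homogeneity, (3) and $N(Y)Y=0$,

$$H^\top g(y)=\frac{M\big(v+W^\top g(Y)\big)}{|x|},\qquad H^\top N(y)H=\frac{MW^\top N(Y)WM}{|x|^2}.\tag{11}$$

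On the zero set, $H^\top D(y)H=H^\top N(y)H$.

Now evaluate $g,S,N,N'$ at $Y$, and condition on $Y$. The vector $W^\top g$ has density $(2\pi S)^{-k/2}e^{-|v|^2/(2S)}$ at $-v$. Choose orthonormal bases of $\mathbb R^r$ and $\mathbb R^k$ whose first vectors point along $g$ and $v$. Given $W^\top g=-v$, the first row of $W$ is $(-|v|/\sqrt S,0,\dots,0)$, and its other entries remain independent standard Gaussians. By Cauchy–Binet,

$$\det(W^\top NW)=\sum_{|J|=|J'|=k}\det W_J\,\det N_{J,J'}\,\det W_{J'}.$$

If $J\ne J'$, their symmetric difference contains a row other than the first. Changing the sign of that row shows that the term has mean zero. Moreover, $\mathbb E(\det W_J)^2$ equals $k!$ if $1\notin J$, and $(k-1)!\,|v|^2/S$ if $1\in J$. The conditional mean of the determinant is therefore

$$\Psi=k!\operatorname{tr}_kN'+(k-1)!\,\frac{|v|^2}{S}\big(\operatorname{tr}_kN-\operatorname{tr}_kN'\big).$$

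By (11), the factor $\delta$ contributes $|x|^{k+1}$ and the determinant contributes $|x|^{-2k-2}$. Hence (10) equals

$$\int_{\mathbb R^k}|x|^{-k-1}\,\mathbb E\Big[\psi\big(v,\sqrt S/|x|\big)\,(2\pi S)^{-k/2}e^{-|v|^2/(2S)}\,\Psi\Big]dv.$$

The parameters $d,\Sigma,\beta$ enter only through the measures $\mathbb E[\operatorname{tr}_kN;\,S\in\cdot\,]$ and $\mathbb E[\operatorname{tr}_kN';\,S\in\cdot\,]$ on $(0,\infty)$. By Lemma 3 and the uniqueness of Laplace transforms, each is $c_k$ times a locally finite measure depending only on $k$. This proves the claim.

*Step 3: identification.* By Steps 1 and 2, $\Lambda=b_k\rho$, where the probability measure $\rho$ depends only on $\mathcal A$. We may therefore compute $\rho$ in any convenient model.

Take $d=r=k+1$, $G=\Gamma$, and the standard basis as $a_0,\dots,a_k$. A point is critical exactly when $g(\Gamma x)=h$. So the unique critical point and its gradient are

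$$x=(\Gamma|_L)^{-1}(\beta_0/h_0,\dots,\beta_k/h_k)^\top,\qquad\xi(x)=\xi^\Gamma.$$

This pair has law $\rho$ for every $\beta$. As $\beta\to(1,0,\dots,0)$, it converges almost surely to $(x^\Gamma,\xi^\Gamma)$, which therefore also has law $\rho$. □

**Theorem 1.** *In model (2), for every finite $\mathcal X$, all priorities $\beta$ and every Borel set $E\subset\mathbb R^m$,*

$$\Pr(\text{a PF point exists and lies in }E)=2^{1-d}\sum_{k=0}^{r-1}b_k\,\mu_k(E).\tag{12}$$

*In particular, this law does not depend on $\beta$, and it is the same for all nonsingular $\Sigma$. The $k$-th term is the probability that the PF point lies in $E$ and has support size $k+1$.*

*Proof.* By Lemma 1, we may assume that $E$ lies in the relative interior of an admissible face $F$ of dimension $k<r$. Then only the $k$-th term of (12) can be nonzero. Let $\mathcal A=\operatorname{aff}F$.

Given $G$, each critical point satisfies the sign conditions in (4) with probability $2^{-d}$. Since the PF point is unique, Proposition 1 gives

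$$\Pr(x^*\in E)=2^{-d}\,b_k\Pr(x^\Gamma\in E,\ \xi^\Gamma\in K^\circ).\tag{13}$$

We claim that

$$\mu_k(E)=\Pr(x^\Gamma\in E,\ \xi^\Gamma\in K^\circ,\ h_0>0).\tag{14}$$

One inclusion is part 2 of Lemma 1. Conversely, suppose that the event on the right occurs. Every feasible point $x$ of $\mathcal L_k$ satisfies $h_0\langle\gamma_0,x\rangle=\langle\xi^\Gamma,x\rangle\le1$, with equality at $x^\Gamma$. Thus $x^\Gamma$ is optimal, with value $1/h_0>0$.

Replacing $\Gamma$ by $-\Gamma$ preserves $(x^\Gamma,\xi^\Gamma)$ and changes the sign of $h_0$, which is almost surely nonzero. Hence the last probability in (13) is $2\mu_k(E)$, and (12) follows.

Finally, a representation of $x^*\in F$ can use only points of $\mathcal X\cap F$, and $k+1$ of them suffice by Carathéodory's theorem. By (13), the law of $x^*$ on the relative interior of $F$ has a $k$-dimensional density. So fewer points suffice only with probability zero. □

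**Corollary 1.** *In model (2), suppose that the origin lies in the relative interior of $K$ and that $\dim K\ge1$.*

1. *For $0\le k<\min(r,\dim K)$, a PF point of support size $k+1$ exists with probability $2^{1-d}b_k$. No other support size occurs.*
2. *A PF solution exists with probability $2^{1-d}$. Given that it exists, it is distributed as the maximizer of one standard Gaussian linear objective over $\mathcal X$.*
3. *If $\Sigma$ is nonsingular and $\dim K\ge d$, the PF point exists almost surely, and its support size is distributed as $1+\mathrm{Bin}(d-1,1/2)$.*

*Proof.* If $k<\dim K$, the feasible set of $\mathcal L_k$ has positive dimension and contains the origin in its relative interior, so $\mu_k$ has mass 1. Otherwise that set is almost surely $\{0\}$, so $\mu_k=0$. Now apply Theorem 1. □

For nonsingular $\Sigma$, summing part 1 over $k$ recovers Wendel's probability [9] that $d$ symmetric random vectors in dimension $\dim K$ lie in a common half-space through the origin. Each term of Wendel's sum thus corresponds to one support size.

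As an example, take any graph with at least two spanning trees, and give each edge $d$ independent standard Gaussian profits. Measure each objective as the gain over a uniformly random spanning tree. Then $\mathcal X$ consists of the incidence vectors minus their average, and Corollary 1 applies. For all priorities, the PF tree, given that it exists, is distributed as the output of Kruskal's algorithm on a uniformly random ordering of the edges.

Notice that Theorem 1 concerns the law of $x^*$ alone; its joint law with the objectives can depend on the priorities. Also, the random signs cannot be dropped for correlated objectives, since two identical objectives almost surely have a PF solution under the assumptions on $K$ in Corollary 1. Under those assumptions, let $p(\varrho)$ be the probability that two unsigned objectives with correlation $\varrho$ have a PF solution. The corollary then gives $p(\varrho)+p(-\varrho)=1$.

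## 4 Asymptotic study on the BOSTP

### 4.1 Definition and modeling

The Bi-Objective Spanning Tree Problem (BOSTP) of [1] maximizes the total profit and the minimum edge reliability of a spanning tree, with equal priorities. Both objectives are positive and one is nonlinear, so Theorem 1 does not apply. The notation of this section is independent of the previous ones.

Consider $G(n,p)$ with fixed $p\in(0,1]$. Up to constant factors, let edge $e$ have profit $1-A\sigma_e$ and reliability $1-B\tau_e$. Here $0<A,B<1$ are fixed, and all $\sigma_e,\tau_e$ are independent and uniform on $[0,1]$. The experiment of [1] uses integer weights; its continuous version has $p=1/2$ and $A=B=8/9$.

For a spanning tree $T$, put

$$x(T)=\frac1{n-1}\sum_{e\in T}\sigma_e,\qquad y(T)=\max_{e\in T}\tau_e.$$

The two objectives are proportional to $1-Ax(T)$ and $1-By(T)$.

We use Frieze's theorem [17]: the weight $L_n$ of a minimum spanning tree of $K_n$, with independent uniform $[0,1]$ edge weights, converges to $\zeta(3)$ in probability and in mean.

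### 4.2 Results on random instances of the BOSTP

**Theorem 2.** *In this model, the probability that no PF solution exists is*

$$(1+o(1))\sqrt{\frac{AB\,\zeta(3)}{pn}}\qquad(n\to\infty).$$

*Proof.* Fix $t_0>0$ with $Ae^{t_0}<1$. For $t\in[0,t_0]$, consider the objectives $P=1-Ae^tx$ and $Q=1-Be^{-t}y$. When the graph is connected, let $(x_t,y_t)$ be the unique maximizer of $PQ$ over the polygon $\Pi=\operatorname{conv}\{(x(T),y(T))\}$, and let $P_t,Q_t$ be its objective values. By first-order optimality, it minimizes

$$\ell_t(x,y)=Ae^tx/P_t+Be^{-t}y/Q_t$$

over $\Pi$. A PF solution exists exactly when a tree attains $(x_t,y_t)$. Let $E_t$ be the event that the graph is connected and no tree does so. Disconnection has exponentially small probability, so it suffices to estimate $\Pr(E_0)$.

The coefficients of $\ell_t$ lie between two positive constants. Hence, for some constant $C$, every minimizer of $\ell_t$ satisfies

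$$x+y\le CZ,\qquad Z:=\min_T\,(x(T)+y(T)).\tag{15}$$

*Step 1: $\Pr(E_t)=\Pr(E_0)+O(1/n)$, uniformly in $t$.* Put $\eta=e^{-2t_0}$. By the standard connectivity and Chernoff bounds, the following hold with probability $1-O(1/n)$:

- (a) the edges with $\sigma,\tau\le n^{-1/4}$ connect all nodes;
- (b) the edges with $\sigma\le\eta$ and $\tau\le n^{-7/8}$ connect all nodes;
- (c) fewer than $(n-1)/2$ edges have $\sigma\le4Cn^{-1/4}$ and $\tau\le n^{-7/8}$.

Assume these, and let the tree $T$ minimize $\ell_t$. By (a) and (15), $x(T),y(T)\le2Cn^{-1/4}$. At least half the edges of $T$ have $\sigma\le2x(T)$, so (c) forces $y(T)>n^{-7/8}$. Also, $T$ is a minimum spanning tree for $\sigma$ among the edges with $\tau\le y(T)$. By (b), all its edges have $\sigma\le\eta$. For large $n$, their pairs $(\sigma,\tau)$ thus lie in

$$[0,\eta]^2\subset\mathcal R_t:=[0,e^{-t_0-t}]\times[0,e^{-t_0+t}]\subset[0,1]^2.$$

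The point $(x_t,y_t)$ is a convex combination of such trees, and any tree attaining it is one of them. So deleting the edges outside $\mathcal R_t$ changes neither this point nor the occurrence of $E_t$. The map $(\sigma,\tau)\mapsto(e^t\sigma,e^{-t}\tau)$ preserves area and sends $\mathcal R_t$ onto $\mathcal R_0$. Hence the truncated problems at times $t$ and $0$ have the same law, which proves the claim.

*Step 2: the time spent without a PF solution.* Let $J=\int_0^{t_0}\mathbf 1_{E_t}\,dt$. The path $(x_t,y_t)$ is continuous and semialgebraic in $e^t$, hence piecewise smooth. While it lies in the interior of a side of $\Pi$, the ratio of the coefficients of $\ell_t$ is constant. Equivalently, $(e^{-t}-Ax_t)/(e^t-By_t)$ is constant. Logarithmic differentiation gives

$$1=\frac{Q_t\,Ae^t(-x_t')+P_t\,Be^{-t}y_t'}{P_t+Q_t}.$$

The side has negative slope, so both $-x_t'$ and $y_t'$ are positive. The path therefore meets points attained by trees only finitely often while inside that side. At all other times it is at a vertex, which a tree attains. Consequently, $x_t$ and $y_t$ are monotone and, by (15),

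$$J=\int_0^{t_0}\frac{Q_t\,Ae^t(-dx_t)+P_t\,Be^{-t}\,dy_t}{P_t+Q_t}\le C'Z\tag{16}$$

for a constant $C'$.

*Step 3: the limit.* Fix $c>0$. The edges with $\tau\le c/\sqrt n$ form $G(n,q)$ with $q=pc/\sqrt n$. We may realize them as the edges of $K_n$ with uniform weight at most $q$, taking $\sigma$ to be that weight divided by $q$. They connect all nodes with probability $1-O(1/n)$, and then

$$\phi_n(c):=\min\{\sqrt n\,x(T):\sqrt n\,y(T)\le c\}=\frac{n}{n-1}\cdot\frac{L_n}{pc}.\tag{17}$$

Thus $\phi_n(c)\to\zeta(3)/(pc)$ in probability. By monotonicity, the convergence is uniform on compact subsets of $(0,\infty)$.

It follows that $\sqrt nZ$ is bounded in probability, and that $P_t,Q_t\to1$ uniformly in $t$. For trees minimizing $\ell_t$, (15) and the monotonicity of $\phi_n$ keep $\sqrt n\,y(T)$ away from $0$ and $\infty$ in probability. This quantity therefore converges to the unique minimizer of

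$$c\longmapsto Ae^t\frac{\zeta(3)}{pc}+Be^{-t}c.$$

At the minimizer, both terms equal $\kappa=\sqrt{AB\zeta(3)/p}$. Taking convex combinations, we obtain

$$\sqrt n\,Ae^tx_t\to\kappa,\qquad\sqrt n\,Be^{-t}y_t\to\kappa$$

in probability, uniformly in $t$. Integration by parts shows that $\sqrt n\int Ae^t(-dx_t)$ and $\sqrt n\int Be^{-t}dy_t$ both tend to $\kappa t_0$. Their weights in (16) tend to $1/2$, so $\sqrt nJ\to\kappa t_0$ in probability.

By (16) and (17) with $c=1$, we have $\sqrt nJ\le C'(1+2L_n/p)$ outside an event of probability $O(1/n)$. Since always $J\le t_0$, the variables $\sqrt nJ$ are uniformly integrable. Hence $\mathbb EJ\sim\kappa t_0/\sqrt n$. By Step 1, $\mathbb EJ=t_0\Pr(E_0)+O(1/n)$, which completes the proof. □

For $p=1/2$ and $A=B=8/9$, the leading term is about $1.38/\sqrt n$, or $0.22$ at $n=40$. This is of the same order as the two failures in twelve instances reported in [1], although Theorem 2 gives no error bound at such sizes. In the continuous model, the frequency of existence does depend on the size of the graph, and it tends to one slowly.

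## 5 Conclusion

We have determined the law of the PF point over an arbitrary finite set, for randomly oriented, centered Gaussian linear objectives. The priorities do not affect this law, and for fixed $d$ the covariance acts only through the coefficients $b_k$. For the BOSTP with continuous uniform weights on dense random graphs, we have found the asymptotic probability that no PF solution exists.

Theorem 1 does not treat objectives with a positive constant term, nor correlated objectives with prescribed orientations. The law of the PF point in these two settings remains to be determined.

## References

1. Nguyen, M.H., Baiou, M., Nguyen, V.H., Vo, T.Q.T.: Proportional fairness for combinatorial optimization.
2. Kelly, F.P., Maulloo, A.K., Tan, D.K.H.: Rate control for communication networks: shadow prices, proportional fairness and stability. J. Oper. Res. Soc. 49, 1998.
3. Nicosia, G., Pacifici, A., Pferschy, U.: Price of fairness for allocating a bounded resource. European J. Oper. Res. 257, 2017.
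4. Ebadian, S., Kahng, A., Peters, D., Shah, N.: Optimized distortion and proportional fairness in voting. arXiv:2205.15760.
5. Nash, J.F.: The bargaining problem. Econometrica 18, 1950.
6. Pillai, N.S., Meng, X.-L.: An unexpected encounter with Cauchy and Lévy. Ann. Statist. 44, 2016.
7. Drton, M., Xiao, H.: Wald tests of singular hypotheses. Bernoulli 22, 2016.
8. Liu, T.: Universal beta incidence angles: Cauchy rigidity and infinite arrangements. arXiv:2609.00603, 2026.
9. Wendel, J.G.: A problem in geometric probability. Math. Scand. 11, 1962.
10. Klivans, C.J., Swartz, E.: Projection volumes of hyperplane arrangements. Discrete Comput. Geom. 46, 2011.
11. Kabluchko, Z.: An identity for the coefficients of characteristic polynomials of hyperplane arrangements. Discrete Comput. Geom. 70, 2023.
12. Suksompong, W.: Asymptotic existence of proportionally fair allocations. arXiv:1806.00218.
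13. Zaslavsky, T.: Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. Mem. Amer. Math. Soc. 154, 1975.
14. Aomoto, K., Forrester, P.J.: On a Jacobian identity associated with real hyperplane arrangements. Compositio Math. 121, 2000.
15. Griffiths, P.A.: Variations on a theorem of Abel. Invent. Math. 35, 1976.
16. Varchenko, A.: Critical points of the product of powers of linear functions and families of bases of singular vectors. Compositio Math. 97, 1995.
17. Frieze, A.M.: On the value of a random minimum spanning tree problem. Discrete Appl. Math. 10, 1985.

## APPENDIX

**Proof of Lemma 1.** Let $U$ be a standard Gaussian $l\times m$ matrix. Almost surely, $U$ has maximal rank on the direction space and on the linear span of every face of $K$. Suppose that $h\in\mathbb R^l$ satisfies $\max_K\langle U^\top h,\cdot\rangle=1$, and let $F^*$ be the face where the maximum is attained. Then $F^*$ is admissible. The nonzero vector $h$ is orthogonal to the image under $U$ of the direction space of $F^*$, so $\dim F^*\le l-1$. Hence $U$ is injective on $\operatorname{span}F^*$.

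1. By (4), a PF point $x^*$ has an image $Gx^*$ that maximizes the strictly concave function $\Phi$ over the intersection of $GK$ with the chamber of signs $\varepsilon$. So all PF points have the same image $y^*$. Apply the observation above with $U=G$ and $h=g(y^*)$. All PF points lie in $F^*$, so they coincide. The face $F$ containing $x^*$ in its relative interior is a face of $F^*$, so it is admissible and has dimension at most $r-1$. The function $\langle\xi(x^*),\cdot\rangle$ is constant on $F$, which means that $x^*$ is critical on $\operatorname{aff}F$.

2. Let $\theta>0$ be the value of $\mathcal L_k$. By linear programming duality, there are $\lambda_1,\dots,\lambda_k$ such that $\max_K\langle\gamma_0+\sum_i\lambda_i\gamma_i,\cdot\rangle=\theta$. Apply the observation with $U=\Gamma$ and $h=(1,\lambda_1,\dots,\lambda_k)/\theta$. All optimizers lie in $F^*$ and have image $(\theta,0,\dots,0)$, so they coincide. The face $F$ containing the optimizer in its relative interior is admissible and has dimension at most $k$. If $\dim F<k$, then $\dim\operatorname{span}F\le k$, and almost surely no nonzero vector of this span is orthogonal to $\gamma_1,\dots,\gamma_k$. The optimizer is such a vector, so $\dim F=k$. □
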